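# Memory limits of recursive graph regression with incoming nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear regression over graphs (LRG) can be updated exactly as nodes join the graph, but the known recursion carries a state that is quadratic in the number of nodes $M$. We determine how small this state can be. Suppose that $R$ of the nodes arrive recursively and that the fit may differ from the batch fit by a normalized error $\epsilon$. On unweighted graphs, and whenever the nonzero weights lie between two positive constants,

$$M\cdot\min\{M,\ \epsilon^{-2},\ (R/\epsilon^{2})^{1/3}\}$$

bits are necessary and, up to logarithmic factors, sufficient. The lower bound is unconditional. The matching recursion improves polynomially on the $M/\epsilon^2$ bits required by spectral sparsification. We also determine the optimal memory for arbitrary weights in $[0,1]$ and, on large graphs, for deterministic methods.

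**Index Terms:** Linear regression, expanding graphs, memory lower bounds, streaming algorithms, spectral sparsification.

## 1. Introduction

Regression methods in graph signal processing use a graph to share information among the components of a target. When the graph grows, we would like to update the model without returning to all earlier edges. Venkitaraman, Chatterjee and Wahlberg [1] gave such an update for linear regression over graphs (LRG) [2]. LRG predicts a graph signal from an input $\mathbf x$ by

$$\mathbf y=\mathbf W^\top\boldsymbol\phi(\mathbf x),\qquad \mathbf W\in\mathbb R^{K\times M}.$$

Let the rows of $\boldsymbol\Phi\in\mathbb R^{N\times K}$ and $\mathbf T\in\mathbb R^{N\times M}$ hold the training features and targets, and let $\mathbf L$ be the graph Laplacian. The batch coefficients $\hat{\mathbf W}$ minimize

$$\|\mathbf T-\boldsymbol\Phi\mathbf W\|_F^2+\alpha\|\mathbf W\|_F^2+\beta\,\mathrm{tr}(\boldsymbol\Phi\mathbf W\mathbf L\mathbf W^\top\boldsymbol\Phi^\top).\tag{1}$$

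The node-recursive method of [1], NR-LRG, passes a dense inverse of order $MK$ from each step to the next. It therefore retains at least as many numbers as the adjacency matrix.

We ask how much of the graph a recursion may forget while remaining close to the batch solution. The answer depends on the number of nodes that are still to come. Our contributions are the following:

- We prove a memory lower bound for all recursions, which grows as the *cube root* of the number of incoming nodes.
- We construct a recursion that attains it up to logarithmic factors, for every number of incoming nodes.
- We show that this rate requires both comparable edge weights and randomization.

### 1.1. Literature survey

Later work on expanding graphs has studied online filter learning and sequential decisions [3, 4]. The results closest to our question replace the graph in Laplacian smoothing by a spectral sparsifier [5, 6]. Sparsifiers can be maintained in a stream [7, 8], with nearly optimal space [9] and against adaptive inputs [10]. For our problem they give $\tilde O(M\min\{M,\epsilon^{-2}\})$ bits, the best previous bound that we know. Better sparsifiers cannot improve this polynomially, since preserving all Laplacian quadratic forms requires that much space up to logarithms [11]. Spectral sketches use $\tilde O(M/\epsilon)$ bits [12, 13], but their guarantee concerns one quadratic form of a fixed graph, whereas we need a solution vector on an enlarged graph. We know of no earlier memory lower bound for LRG.

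We borrow several ideas. Sampling within expanders while retaining exact degrees, and handling an inverse to second order, come from [11–13]. Our entropy estimate is a resolvent analogue of the entropy method for random walks [14]. The lower bounds use two-lifts [15] and the random access coding argument [16], and the deterministic one is related to the cut lower bound of [11]. The new ingredients are a way of amplifying old edges with incoming nodes, and a rule for discarding edges that limits every such amplification.

### 1.2. Graph signals and notation

Graphs are undirected, have no loops or parallel edges, and have weights $a_{uv}\in[0,1]$. Thus $\mathbf x^\top\mathbf L\mathbf x=\sum_{uv}a_{uv}(x_u-x_v)^2$. We call the weights *comparable* if all nonzero weights are at least a fixed $a_0>0$. Unweighted graphs qualify, and so do the graphs in the experiments of [1], with $a_0=1/e$.

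We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbf e_j$ for a coordinate vector, and $\mathbf 1$ for the all-ones vector. The relation $\le$ is entrywise and $\preceq$ is the semidefinite order. We fix $\boldsymbol\Phi\ne\mathbf 0$ and $\alpha,\beta>0$. Constants may depend on these and on $a_0$. The symbols $\tilde O$, $\tilde\Theta$ and $\lesssim$ also hide powers of $\log M$. Between matrices, $\lesssim$ refers to $\preceq$.

We use four standard facts.

**(F1)** If the weights are multiples of $M^{-10}$ and $\eta\le1/2$, a deterministic streaming algorithm with $\tilde O(M/\eta^2)$ bits maintains a weighted Laplacian $\mathbf L^\circ$ with $\pm(\mathbf L^\circ-\mathbf L)\preceq\eta\mathbf L$. This is [7] combined with merge-and-reduce [8].

**(F2)** An unweighted graph on at most $M$ nodes with conductance at least $\varphi$ has diameter $O(\varphi^{-1}\log M)$. It satisfies $\sum_ud_u(x_u-\bar x)^2\le2\varphi^{-2}\sum_{uv}(x_u-x_v)^2$, where $\bar x$ is the mean weighted by the degrees $d_u$ [17].

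**(F3)** For symmetric $n\times n$ matrices $\mathbf X_e$ and independent uniform signs $\xi_e$, we have $\Pr[\|\sum_e\xi_e\mathbf X_e\|\ge x]\le2n\exp(-x^2/(2\|\sum_e\mathbf X_e^2\|))$ [18].

**(F4)** For an absolute constant $C_0$, a uniform $d\times d$ sign matrix has norm at most $C_0\sqrt d$ with probability at least $29/30$ [19].

### 1.3. Linear regression over graphs

The normal equations of (1) are

$$\boldsymbol\Phi^\top\boldsymbol\Phi\hat{\mathbf W}(\mathbf I+\beta\mathbf L)+\alpha\hat{\mathbf W}=\boldsymbol\Phi^\top\mathbf T.\tag{2}$$

Let $\sigma_i$ be the nonzero singular values of $\boldsymbol\Phi$, with left singular vectors $\mathbf p_i$. Then

$$\boldsymbol\Phi\hat{\mathbf W}=\sum_i\frac{\gamma_i}{\beta}\,\mathbf p_i\mathbf p_i^\top\mathbf T\,\mathbf Z_{\gamma_i},\qquad \gamma_i=\frac{\beta\sigma_i^2}{\sigma_i^2+\alpha},\qquad \mathbf Z_\gamma=(\mathbf I+\gamma\mathbf L)^{-1}.\tag{3}$$

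We abbreviate $\mathbf Z=\mathbf Z_1$. If $\pm(\mathbf L'-\mathbf L)\preceq\eta\mathbf L$ with $\eta\le1/2$, then $(\mathbf I+\gamma\mathbf L')^{-1}$ lies between $(1-2\eta)\mathbf Z_\gamma$ and $(1+2\eta)\mathbf Z_\gamma$. Since $\mathbf Z_\gamma\preceq\mathbf I$, it follows that

$$\big\|\mathbf Z_\gamma^{-1/2}\big[(\mathbf I+\gamma\mathbf L')^{-1}-\mathbf Z_\gamma\big]\big\|\le2\eta.\tag{4}$$

## 2. The Memory of Node-Recursive Regression

As in [1], a recursion first reads an initial graph on $M_0$ nodes. It then receives $R=M-M_0\ge1$ further nodes one at a time, each with its edges to earlier nodes. The sequence is fixed in advance, and $M$, $R$ and $\epsilon$ are known.

The *memory* of the recursion is the largest number of bits that it keeps between steps. Computation within a step is unrestricted. The training data at the nodes present are available free of charge, so we count only information about the graph. The recursion is *$\epsilon$-accurate* if, for every input and each step, its output satisfies

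$$\|\boldsymbol\Phi(\tilde{\mathbf W}-\hat{\mathbf W})\|_F\le\epsilon\|\mathbf T\|_F\tag{5}$$

with probability at least $2/3$. Here $\hat{\mathbf W}$ and $\mathbf T$ refer to the current graph. Throughout, $M^{-3/2}\le\epsilon\le\epsilon_0$ for a sufficiently small constant $\epsilon_0$, and

$$\Lambda=\min\{M,\ \epsilon^{-2},\ (R/\epsilon^2)^{1/3}\}.$$

**Proposition 1.** *Every $\epsilon$-accurate recursion has memory $\Omega(M\Lambda)$, even on unweighted graphs.*

**Proposition 2.** *For comparable weights, there is an $\epsilon$-accurate recursion with memory $\tilde O(M\Lambda)$.*

The proofs are in Sections 5 and 6. We make two observations. First, the bound at $\epsilon=M^{-3/2}$ shows that an exact recursion needs $\Omega(M^2)$ bits to absorb a single node. The quadratic growth of NR-LRG is thus unavoidable if exactness is required. Second, once some error is allowed, one can do polynomially better than sparsification, even when the entire graph arrives recursively.

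**Corollary 1.** *For comparable weights, the optimal memory is $\tilde\Theta(M\epsilon^{-2/3})$ when $R=1$. When $R=M$ and $M^{-1}\le\epsilon\le M^{-1/4}$, it is $\tilde\Theta(M^{4/3}\epsilon^{-2/3})$.*

The value $\epsilon=M^{-1/2}$ is of particular interest. Since $\mathbf Z_\gamma\mathbf 1=\mathbf 1$, the graph does not suppress the constant component of the training noise. At a fixed signal-to-noise ratio, the batch fit itself therefore has normalized mean square error $\Omega(1/M)$. At this accuracy, sparsification gives no saving over $M^2$ bits. The optimum is $\tilde\Theta(M^{4/3})$ for one incoming node and $\tilde\Theta(M^{5/3})$ for a fully recursive method.

The next result, proved in Section 7, shows that Proposition 2 needs both comparable weights and randomization.

**Proposition 3.** *(a) For arbitrary weights in $[0,1]$, the optimal memory is $\tilde\Theta(M\min\{M,\epsilon^{-2}\})$ for every $R\ge1$.*

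*(b) For comparable weights and $M\ge\epsilon^{-4}$, the optimal memory of deterministic recursions is $\tilde\Theta(M\min\{\epsilon^{-2},(R^2/\epsilon^2)^{1/3}\})$.*

### 2.1. The recursion

The recursion has one parameter $s$, a power of two, and compresses its state in a *round* after every $s$ arrivals. Each round uses a reference Laplacian $\mathbf L^\circ$. In the first round this is the exact initial Laplacian. In later rounds it is the sparsifier of (F1) with $\eta=s^{-1/2}$.

For $k\in\{1,2,4,\dots,s\}$, define

$$\mathbf P_k=k(k\mathbf I+\mathbf L^\circ)^{-1},\qquad \boldsymbol\psi_u=\Big(\sqrt{P_k(u,j)/k}\Big)_{k,j}.$$

Each $\mathbf P_k$ is symmetric and nonnegative, with unit row sums. We call an edge $uv$ *short* if $\|\boldsymbol\psi_u-\boldsymbol\psi_v\|^2\le1/s$. Only short edges will be discarded.

A *piece* is a subgraph $H$ which, ignoring weights, has minimum degree at least $s$ and conductance at least $\varphi=1/(8\log_2M)$. Let $|H|$ be its number of nodes, $d_u$ its unweighted degrees, $\mathbf D_H=\mathrm{diag}(d_u)$, and $\mathbf L_H$ its weighted Laplacian. The algorithm assigns it a multiplier $\omega_H$. For $u\in H$, write

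$$\sqrt{P_k(u,j)}=c^k_j+g^k_{uj},$$

where $c_j^k$ is the degree-weighted mean of the left side over $u\in H$. We suppress the dependence on $H$, omit the superscript when $k=1$, and set $\mathbf G_H=[g_{uj}]$.

Let $\boldsymbol\Pi_H$ be the orthogonal projector whose kernel is spanned by

- the vector $\mathbf D_H^{1/2}\mathbf 1$, and
- only if $R<s$, the left singular vectors of $\sqrt{\omega_H}\,\mathbf D_H^{1/2}\mathbf G_H$ with squared singular value above $|H|/s$.

Given signs $\xi_{uv}$ on the edges of $H$, let $\mathbf L_H^\xi$ be the Laplacian with weights $\xi_{uv}a_{uv}$. Let $\mathbf S_H$ be the symmetric matrix with entries $\xi_{uv}a_{uv}/\sqrt{d_ud_v}$ on these edges and zeros elsewhere. Finally, set

$$\mathbf B_H=\sqrt{\omega_H}\,\boldsymbol\Pi_H\mathbf D_H^{1/2},\qquad \mathbf E_H=\mathbf B_H^\top\mathbf S_H\mathbf B_H,\qquad \mathbf C_H=-\omega_H\mathbf L_H^\xi-\mathbf E_H.$$

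Matrices are padded with zeros where needed. The threshold $\theta=\tilde O(s^{-1/2})$ below is fixed in Section 6.1.

> **Algorithm 1: Compressed node-recursive LRG**
>
> 1. Put the initial edges in a list $\mathcal B_0$. The lists $\mathcal B_1,\mathcal B_2,\dots$ start empty. Initialize the sparsifier.
> 2. Add the edges of each incoming node to $\mathcal B_0$ and to the sparsifier.
> 3. At sizes $M_0,M_0+s,M_0+2s,\dots$, run a round. For $i=0,1,2,\dots$ in order, decompose the short edges of $\mathcal B_i$ by Lemma 1. For each resulting piece $H$:
>    - Set $\omega_H=2^i$.
>    - Draw uniform signs until $\|\mathbf S_H\|\le\theta$ and $\pm\mathbf L_H^\xi\preceq\theta\mathbf L_H$.
>    - Move the edges with sign $+1$ to $\mathcal B_{i+1}$, discard the other edges of $H$, and store $\mathbf C_H$.
> 4. At each step, output the solution $\tilde{\mathbf W}$ of (2) with $\mathbf L$ replaced by $\tilde{\mathbf L}=\sum_i2^i\mathbf L_{\mathcal B_i}+\sum_H\mathbf C_H$.

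### 2.2. The role of the hyperparameters

NR-LRG must keep $\alpha$ and $\beta$ fixed as the graph grows [1, Section 2.1]. The state of Algorithm 1 does not involve $\boldsymbol\Phi$, $\mathbf T$, $\alpha$ or $\beta$. Its error bound is uniform in $\boldsymbol\Phi$ and $\alpha$, and in $\beta$ over compact subsets of $(0,\infty)$. The hyperparameters may therefore change at any step, provided that they are chosen independently of the random signs.

## 3. Examples

We now describe the graphs behind the lower bounds.

### 3.1. Hiding a sign matrix in the old graph

Let $\boldsymbol\Sigma$ be a $d\times d$ sign matrix. Its *block* has nodes $u^+,u^-$ for each row $u$, and $v^+,v^-$ for each column $v$. If $\Sigma_{uv}=1$, it contains the edges $u^+v^+$ and $u^-v^-$. Otherwise it contains $u^+v^-$ and $u^-v^+$. The block is $d$-regular and holds $d^2$ bits on $4d$ nodes.

### 3.2. Reading it with incoming nodes

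To read row $o$, we attach $r\le d$ *source leaves* with target $1$ to $o^+$. For each column $v$ in a set $\mathcal Q$, we attach $d$ *probe leaves* to $v^+$ and another $d$ to $v^-$. All other targets, including those of the probes, are zero.

The fitted values at $v^+$ and $v^-$ then differ by about $\Sigma_{ov}r/d^2$, and the probes repeat this difference $d$ times. With $R\le d^2$ leaves in total, the differences carry a fraction of order $R/d^3$ of the target energy. An accurate recursion must reproduce most of their signs when $R/d^3\gg\epsilon^2$. This is the origin of the cube root.

## 4. Discussion and Conclusions

We have determined, up to logarithmic factors, how much a node-recursive regression must remember about its graph. Regularization makes most individual edges in dense regions nearly invisible in the fit, but incoming nodes can expose them again. The memory therefore depends on how long the recursion must continue. For comparable weights and $M\ge\epsilon^{-4}$, spectral sparsification becomes optimal only at about $\epsilon^{-4}$ incoming nodes.

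Our results concern the worst case, a fixed $\beta$, and the normalization (5). We have not optimized the time or the workspace within a round, and the logarithmic factors in Algorithm 1 are large. An equally compact recursion with nearly linear total running time remains to be found.

## 5. Proof of Proposition 1

Take $\mathbf T=\mathbf p_1\mathbf t^\top$ and $\mu=1/\gamma_1$. By (3), an output satisfying (5) gives an estimate $\tilde{\mathbf y}$ of the solution of

$$(\mu\mathbf I+\mathbf L)\mathbf y=\mu\mathbf t,\qquad\text{with}\qquad\|\tilde{\mathbf y}-\mathbf y\|\le\beta\mu\epsilon\|\mathbf t\|.\tag{6}$$

Let $d=\lfloor c_1\Lambda\rfloor$ for a small constant $c_1\le1/8$. Since $\Lambda\ge\epsilon^{-2/3}$, choosing $\epsilon_0$ small makes $d$ larger than any required constant. In particular, $d\ge\mu$.

### 5.1. The response of a block

Consider the graph of Section 3.2, and suppose that $\|\boldsymbol\Sigma\|\le C_0\sqrt d$. A leaf $w$ attached to a node $v$ has $y_w=(\mu t_w+y_v)/(\mu+1)$. It contributes $\lambda(y_v-t_w)$ to the equation at $v$, where $\lambda=\mu/(\mu+1)$.

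After eliminating the leaves, the equations on the block are $\mathbf A\mathbf y=f\mathbf e_{o^+}$ with $f=\lambda r(1-y_{o^+})$. Here $\mathbf A$ is the block Laplacian plus $\mu\mathbf I$, with $\lambda d$ added to the diagonal at probed nodes. The $d$ neighbours $v$ of $o^+$ give

$$\mathbf z^\top\mathbf A\mathbf z\ge\sum_v\big[(z_{o^+}-z_v)^2+\mu z_v^2\big]\ge\lambda d\,z_{o^+}^2 .$$

Hence $(\mathbf A^{-1})_{o^+o^+}\le1/(\lambda d)$, and

$$f=\frac{\lambda r}{1+\lambda r(\mathbf A^{-1})_{o^+o^+}}\ge\frac{\lambda r}2.$$

The differences $x_u=y_{u^+}-y_{u^-}$ and $x'_v=y_{v^+}-y_{v^-}$ satisfy

$$(\mu+d)\mathbf x=f\mathbf e_o+\boldsymbol\Sigma\mathbf x',\qquad \kappa_vx'_v=(\boldsymbol\Sigma^\top\mathbf x)_v,\qquad d\le\kappa_v\le3d.\tag{7}$$

Put $b=f/(\mu+d)$. Then $\|\mathbf x-b\mathbf e_o\|\le C_0^2\|\mathbf x\|/d$, so $\|\mathbf x\|\le2b$ for large $d$. Consequently $\|\boldsymbol\Sigma^\top(\mathbf x-b\mathbf e_o)\|\le2C_0^3b/\sqrt d\le b/2$. For every column $v$, we obtain

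$$\Sigma_{ov}\,x'_v\ge\frac b{6d}\ge\frac{\lambda r}{24d^2}.\tag{8}$$

A probe of $v^+$ and a probe of $v^-$ differ by $x'_v/(\mu+1)$.

### 5.2. Decoding the state

Let $R'=\min\{R,\lfloor M/2\rfloor\}\ge R/3$. Using at most $R'$ leaves, we define $q$ disjoint *readout pairs*.

- If $R'<3d$, take $r=\min\{R',d\}$ and no probes. The readouts are the $q=d$ pairs $(v^+,v^-)$.
- Otherwise take $r=d$ and $|\mathcal Q|=\min\{d,\lfloor(R'-d)/(2d)\rfloor\}$. Matching the probes of $v^+$ with those of $v^-$ gives $q=d|\mathcal Q|$ readouts.

In both cases $qr\ge d\min\{R',d^2\}/6$. By (8), each readout whose estimated difference fails to have sign $\Sigma_{ov}$ contributes $\Omega(r^2/d^4)$ to $\|\tilde{\mathbf y}-\mathbf y\|^2$. Since $\|\mathbf t\|^2=r$, (6) bounds the fraction of such readouts by

$$O\Big(\frac{\epsilon^2d^4}{qr}\Big)=O\Big(\frac{\epsilon^2d^3}{\min\{R',d^2\}}\Big).$$

This is at most $1/30$ when $c_1$ is small.

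Now place $\lfloor M/(8d)\rfloor$ blocks with independent uniform signs on the first $M-R'$ nodes. Unused nodes are isolated. The blocks hold $n=\Omega(Md)$ independent bits.

From the state after these $M-R'$ nodes, we guess an entry $\Sigma_{ov}$ of any block as follows. If probes are used, choose $\mathcal Q$ uniformly among the sets of the prescribed size that contain $v$. Continue the recursion with the leaves for row $o$, and report the sign of a uniformly chosen readout belonging to $v$.

For uniform $v$, the readout is uniform given $\mathcal Q$. By (F4), the average error probability is therefore at most $1/3+1/30+1/30=2/5$. Independence of the bits, Fano's inequality and concavity of the binary entropy $h_2$ show that the state has mutual information at least $n(1-h_2(2/5))$ with the signs. Its length is thus $\Omega(M\Lambda)$. ∎

## 6. Proof of Proposition 2

We round the nonzero weights up to multiples of $M^{-10}$. This changes $\mathbf L$, and hence each $\mathbf Z_{\gamma_i}$, by $O(M^{-9})$ in norm, which is negligible. Storing the graph then takes $\tilde O(M^2)$ bits. By (F1), (3) and (4), $\tilde O(M/\epsilon^2)$ bits also suffice. It remains to attain the third term of $\Lambda$ when $R\le\epsilon^{-4}$.

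We run Algorithm 1 with $s$ the least power of two above $(R/\epsilon^2)^{1/3}\log^CM$, for a sufficiently large constant $C$. Then $R\le s^2$ and $\log s=O(\log M)$.

### 6.1. The pieces

**Lemma 1.** *The edges of a graph on at most $M$ nodes can be partitioned into pieces and $O(Ms\log M)$ leftover edges, with each node in $O(\log M)$ pieces.*

*Proof.* Let the graph have $m$ edges. Apply two operations for as long as possible: delete a node of current degree below $s$ and declare its edges leftover, or remove a cut of conductance below $\varphi$ from a current component. The remaining components are node-disjoint pieces, and at most $Ms$ edges are leftover.

For each cut, charge $\varphi$ to every edge endpoint on the side of smaller volume. An endpoint is charged only when the volume of its component at least halves, hence at most $2\log_2M$ times. At most $4m\varphi\log_2M=m/2$ edges are therefore cut. Repeat the procedure on the cut edges. ∎

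By (F2) and $a_{uv}\ge a_0$, every piece satisfies

$$\|\mathbf B_H\mathbf x\|^2\le\omega_H\sum_{u\in H}d_u(x_u-\bar x)^2\lesssim\omega_H\,\mathbf x^\top\mathbf L_H\mathbf x.\tag{9}$$

We next apply (F3) to the two tests in Algorithm 1. The squares of the edge summands of $\mathbf S_H$ add up to a diagonal matrix with entries at most $\sum_{v\sim u}1/(d_ud_v)\le1/s$.

For the second test, conjugate $\mathbf L_H^\xi$ by the square root of the pseudoinverse of $\mathbf L_H$. The result is $\sum_e\xi_e\mathbf X_e$, with $\mathbf X_e\succeq\mathbf 0$ and $\sum_e\mathbf X_e\preceq\mathbf I$. By (9), $(x_u-x_v)^2\lesssim\mathbf x^\top\mathbf L_H\mathbf x/s$ for $u,v\in H$. Hence $\|\mathbf X_e\|\lesssim1/s$ and $\|\sum_e\mathbf X_e^2\|\lesssim1/s$.

We may thus fix $\theta\lesssim s^{-1/2}$ so that each draw is accepted with probability at least $1/2$. For large $C$ we have $\theta\le1/\log_2M$.

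Fix a step, with true Laplacian $\mathbf L$. Let $\mathbf L^{(i)}$ be the Laplacian of all edges that have entered $\mathcal B_i$ so far. Each such edge belongs to at most one piece with $\omega_H=2^i$. Therefore

$$2\mathbf L^{(i+1)}=\sum_{H:\,\omega_H=2^i}(\mathbf L_H+\mathbf L_H^\xi)\preceq(1+\theta)\mathbf L^{(i)},$$

and $2^i\mathbf L^{(i)}\preceq(1+\theta)^i\mathbf L$. Taking traces shows that only $O(\log M)$ lists are ever used. For these lists $(1+\theta)^i=O(1)$, so

$$\sum_H\mathbf B_H^\top\mathbf B_H\lesssim\sum_H\omega_H\mathbf L_H\lesssim\mathbf L.\tag{10}$$

Processing $H$ changes $\tilde{\mathbf L}$ by $\omega_H\mathbf L_H^\xi+\mathbf C_H=-\mathbf E_H$. Since $\|\mathbf S_H\|\le\theta$, (10) gives, for large $C$,

$$\tilde{\mathbf L}=\mathbf L-\mathbf E,\qquad \mathbf E=\sum_H\mathbf E_H,\qquad\pm\mathbf E\preceq\mathbf L/2.\tag{11}$$

### 6.2. The size of the state

Fix a round, and let $\mathbf z=\mathbf P_k\mathbf e_j$. This is a probability vector, positive exactly on the component of $j$, and $\mathbf L^\circ\mathbf z=k(\mathbf e_j-\mathbf z)$. We work on that component and apply functions entrywise. The inequality $4(\sqrt a-\sqrt b)^2\le(a-b)(\ln a-\ln b)$ gives

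$$4\sqrt{\mathbf z}^{\,\top}\mathbf L^\circ\sqrt{\mathbf z}\le(\ln\mathbf z)^\top\mathbf L^\circ\mathbf z=k\Big(\ln z_j-\sum_uz_u\ln z_u\Big)\le k\ln M.\tag{12}$$

The true Laplacian in this round is at most $2\mathbf L^\circ$. Dividing (12) by $k$ and summing over $k$ and $j$ therefore gives $\sum_{uv}\|\boldsymbol\psi_u-\boldsymbol\psi_v\|^2\lesssim M$, with the sum over all true edges. Hence only $\tilde O(Ms)$ edges are not short. By Lemma 1, the lists hold $\tilde O(Ms)$ edges after the round. At most $Ms$ more arrive before the next round. The sparsifier also takes $\tilde O(Ms)$ bits.

Combining (9), (10) and (12), we obtain for each $j$

$$\sum_{H\text{ in the round}}\omega_H\sum_{u\in H}d_u\,g_{uj}^2\lesssim1.\tag{13}$$

The correction $\mathbf C_H$ is a diagonal matrix plus $\omega_H\mathbf D_H^{1/2}(\mathbf S_H-\boldsymbol\Pi_H\mathbf S_H\boldsymbol\Pi_H)\mathbf D_H^{1/2}$. The latter has rank at most $2\dim\ker\boldsymbol\Pi_H$. Thus $\mathbf C_H$ is described by $O(|H|\dim\ker\boldsymbol\Pi_H)$ numbers. In one round each node lies in $O(\log^2M)$ pieces, so $\sum_H|H|\lesssim M$ per round.

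- If $R\ge s$, every kernel has dimension one, and there are at most $1+R/s\le1+s$ rounds.
- If $R<s$, there is one round, and $|H|\dim\ker\boldsymbol\Pi_H\le|H|+s\,\omega_H\|\mathbf D_H^{1/2}\mathbf G_H\|_F^2$. By (13), these terms sum to $\tilde O(Ms)$.

In either case the corrections take $\tilde O(Ms)$ numbers. Storing the diagonals and the eigendecompositions of the low-rank parts with $O(\log M)$ bits per number changes $\tilde{\mathbf L}$ by at most $M^{-9}$. Corrections do not influence later rounds, so by (11) this error is negligible. The memory is $\tilde O(Ms)$, as required.

### 6.3. The influence of later nodes

Fix a piece $H$, and let $V$ be the node set in its round. Its edges are short and its diameter is $O(\log^2M)$. Each $\boldsymbol\psi_u$ with $u\in H$ is therefore close to the weighted mean of these vectors. For some $\rho$ with $1/s\le\rho\lesssim1/s$,

$$\sum_k\frac1k\sum_j(g^k_{uj})^2\le\rho\qquad(u\in H).\tag{14}$$

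Suppose that matrices $\mathbf X^H$ satisfy $0\le X^H_{uj}\le2g_{uj}^2$ for $u\in H$. Cauchy–Schwarz and (14) give $(\mathbf X^H\mathbf x)_u^2\le4\rho\sum_jg_{uj}^2x_j^2$. By (13),

$$\sum_{H\text{ in the round}}\|\mathbf B_H\mathbf X^H\mathbf x\|^2\lesssim\|\mathbf x\|^2/s.\tag{15}$$

The following mean value inequality is the reason for including all scales $k$ in $\boldsymbol\psi$. Put $\nu_j=2\sum_k(c_j^k)^2$. Jensen's inequality gives $\sum_j(c_j^k)^2\le1$, so $\sum_j\nu_j\lesssim1$.

**Lemma 2.** *If $\mathbf h\in\mathbb R^V$ satisfies $\mathbf h\ge\mathbf 0$ and $(\mathbf I+\mathbf L^\circ)\mathbf h\le\mathbf 1$, then $h_u\le\boldsymbol\nu^\top\mathbf h+3\rho$ for all $u\in H$.*

*Proof.* Multiplying the hypothesis by $\mathbf P_1$ gives $\mathbf h\le\mathbf 1$. Also $\mathbf L^\circ\mathbf h\le\mathbf 1$, so

$$\mathbf h-\mathbf P_k\mathbf h=k^{-1}\mathbf P_k\mathbf L^\circ\mathbf h\le\mathbf 1/k.$$

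Set $\mathbf f_1=\mathbf h$, and $\mathbf f_k=\frac12\max\{\mathbf h-\mathbf P_{k/2}\mathbf h,\mathbf 0\}$ for $k\ge2$. Then $\mathbf 0\le\mathbf f_k\le\mathbf h$ and $\mathbf f_k\le\mathbf 1/k$. The identity $\mathbf P_k-\mathbf P_{k/2}=\frac12\mathbf P_k(\mathbf I-\mathbf P_{k/2})$ telescopes to

$$\mathbf h\le\mathbf 1/s+\mathbf P_s\mathbf h\le\mathbf 1/s+\sum_k\mathbf P_k\mathbf f_k.$$

Since $P_k(u,j)\le2(c_j^k)^2+2(g^k_{uj})^2$, we have

$$(\mathbf P_k\mathbf f_k)_u\le2\sum_j(c_j^k)^2h_j+\frac2k\sum_j(g^k_{uj})^2.$$

Sum over $k$ and use (14). ∎

From now on, $\mathbf L$ and $\mathbf Z$ refer to a fixed output step, and the pieces are those created up to that step.

**Lemma 3.** *For each piece, $\mathbf B_H\mathbf Z=\mathbf F+\mathbf F'$ with $\|\mathbf F\|_F^2\lesssim1+R/s$ and $\|\mathbf F'\|^2\lesssim1/s$.*

*Proof.* Let $U$ be the set of nodes that arrived after the round of $H$, so $|U|\le R$. Form $\mathbf L'$ by adding all their true edges to $\mathbf L^\circ$, and put $\mathbf Z'=(\mathbf I+\mathbf L')^{-1}$. Then $\pm(\mathbf L'-\mathbf L)\preceq s^{-1/2}\mathbf L$. By (4) and (10), $\|\mathbf B_H(\mathbf Z-\mathbf Z')\|^2\lesssim1/s$. It suffices to split $\mathbf B_H\mathbf Z'$.

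For $w\in U$, let $\mathbf a_w\in[0,1]^V$ list the weights from $w$ to $V$. Define

$$\boldsymbol\Delta=\mathrm{diag}\Big(\sum_{w\in U}\mathbf a_w\Big),\qquad\boldsymbol\Gamma=(\mathbf I+\mathbf L^\circ+\boldsymbol\Delta)^{-1},\qquad\mathbf h^w=\boldsymbol\Gamma\mathbf a_w.$$

The matrix $\boldsymbol\Gamma$ is nonnegative, and $\boldsymbol\Gamma\le\mathbf P_1$ because $\mathbf P_1-\boldsymbol\Gamma=\mathbf P_1\boldsymbol\Delta\boldsymbol\Gamma$. Each $\mathbf h^w$ satisfies the hypotheses of Lemma 2, since $(\mathbf I+\mathbf L^\circ)\mathbf h^w=\mathbf a_w-\boldsymbol\Delta\mathbf h^w\le\mathbf 1$. Moreover,

$$\sum_w\mathbf h^w=\boldsymbol\Gamma\boldsymbol\Delta\mathbf 1\le\boldsymbol\Gamma(\mathbf I+\boldsymbol\Delta)\mathbf 1=\mathbf 1.$$

Set $\Gamma_{uj}=c_j=g_{uj}=0$ for $j\in U$. The rows of $(\mathbf I+\mathbf L')\mathbf Z'=\mathbf I$ indexed by $V$ give $Z'_{uj}=\Gamma_{uj}+\sum_wh^w_uZ'_{wj}$. For $u\in H$, Lemma 2 now yields

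$$Z'_{uj}\le\tau_j+2g_{uj}^2,\qquad\text{where}\quad\tau_j=2c_j^2+\sum_{w\in U}(\boldsymbol\nu^\top\mathbf h^w+3\rho)Z'_{wj}.$$

The matrix $\mathbf Z'$ is nonnegative with unit row sums, so

$$\sum_j\tau_j\le2+\sum_j\nu_j+3\rho R\lesssim1+R/s.$$

Define $Y_{uj}=\min\{Z'_{uj},\tau_j\}$ for all nodes $u$. Let $\mathbf y_j$ and $\mathbf z_j$ be the $j$th columns of $\mathbf Y$ and $\mathbf Z'$. Truncation is monotone and $1$-Lipschitz, so

$$\mathbf y_j^\top\mathbf L'\mathbf y_j\le\mathbf y_j^\top\mathbf L'\mathbf z_j=\mathbf y_j^\top(\mathbf e_j-\mathbf z_j)\le\tau_j.$$

With (10) and $\mathbf L\preceq2\mathbf L'$, this gives $\|\mathbf B_H\mathbf Y\|_F^2\lesssim1+R/s$. On the rows of $H$ we have $0\le Z'_{uj}-Y_{uj}\le2g_{uj}^2$. Thus (15) gives $\|\mathbf B_H(\mathbf Z'-\mathbf Y)\|^2\lesssim1/s$. Take $\mathbf F=\mathbf B_H\mathbf Y$. ∎

**Lemma 4.** *For every $\mathbf t$, we have $\sum_H\|\mathbf B_H\mathbf Z\mathbf t\|^2\lesssim\min\{1,R/s\}\|\mathbf t\|^2$.*

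*Proof.* Put $\mathbf y=\mathbf Z\mathbf t$. Since $\mathbf y^\top\mathbf L\mathbf y\le\|\mathbf t\|^2$, (10) settles the case $R\ge s$.

If $R<s$, there is one round, and its reference is the exact Laplacian on the initial nodes $V$. The restriction of $\mathbf y$ to $V$ equals $\mathbf P_1\mathbf x$, where

$$x_v=t_v+\sum_{w\notin V}a_{vw}(y_w-y_v).$$

Cauchy–Schwarz gives $\|\mathbf x\|^2\le2\|\mathbf t\|^2+2R\,\mathbf y^\top\mathbf L\mathbf y\le4R\|\mathbf t\|^2$. For $u\in H$,

$$y_u=\sum_jc_j^2x_j+2\sum_jg_{uj}c_jx_j+\sum_jg_{uj}^2x_j.$$

The first term is constant on $H$ and is annihilated by $\mathbf B_H$. By (15), the images of the third term have total squared norm $\lesssim\|\mathbf x\|^2/s$. The definition of $\boldsymbol\Pi_H$ gives $\|\mathbf B_H\mathbf G_H\|^2\le|H|/s$. The image of the second term therefore has squared norm at most $(4/s)\sum_j|H|c_j^2x_j^2$. For each $j$,

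$$\sum_H|H|c_j^2\le2\sum_H\sum_{u\in H}\big[P_1(u,j)+g_{uj}^2\big]\lesssim1,$$

by (13) and because each node lies in $O(\log^2M)$ pieces. The total is thus $\lesssim\|\mathbf x\|^2/s\lesssim(R/s)\|\mathbf t\|^2$. ∎

### 6.4. Deriving the final error bound

Order the pieces by creation. Given the past, $H$ and $\mathbf B_H$ are fixed before their signs are drawn, and $\mathbf Z$ is not random. The acceptance tests are invariant under reversing all signs. The $\mathbf E_H$ are therefore martingale differences. Conditioning on acceptance at most doubles the expectation of a nonnegative quantity.

For a fixed vector $\mathbf z$ and a fixed matrix $\mathbf Y$ with rows $\mathbf Y_u$, we thus have, conditionally on the past,

$$\mathbb E\|\mathbf Y^\top\mathbf S_H\mathbf z\|^2\le4\sum_{v\in H}\sum_{u\sim v}\frac{\|\mathbf Y_u\|^2z_v^2}{d_ud_v}\le4\min\Big\{\frac{\|\mathbf Y\|_F^2}{s^2},\frac{\|\mathbf Y\|^2}s\Big\}\|\mathbf z\|^2,$$

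where $u\sim v$ denotes adjacency in $H$. Apply this to $\mathbf F$ and $\mathbf F'$ from Lemma 3, with $\mathbf z=\mathbf B_H\mathbf Z\mathbf t$. Orthogonality of martingale differences and Lemma 4 give, for every fixed $\mathbf t$,

$$\mathbb E\|\mathbf Z\mathbf E\mathbf Z\mathbf t\|^2\lesssim\frac{1+R/s}{s^2}\,\mathbb E\sum_H\|\mathbf B_H\mathbf Z\mathbf t\|^2\lesssim\frac R{s^3}\|\mathbf t\|^2.\tag{16}$$

For every accepted choice of signs, we also have

$$|\mathbf x^\top\mathbf E\mathbf y|^2\le\theta^2\sum_H\|\mathbf B_H\mathbf x\|^2\sum_H\|\mathbf B_H\mathbf y\|^2.\tag{17}$$

Together with (10) and Lemma 4, this implies

$$\|\mathbf Z^{1/2}\mathbf E\mathbf Z\|^2\lesssim s^{-1}\min\{1,R/s\}\le\sqrt{R/s^3}.\tag{18}$$

Now let $0<\gamma\le\beta$ and $\tilde{\mathbf Z}_\gamma=(\mathbf I+\gamma\tilde{\mathbf L})^{-1}$. Write $\mathbf Z_\gamma=\mathbf J\mathbf Z=\mathbf Z\mathbf J$, where $\mathbf J=(\mathbf I+\mathbf L)\mathbf Z_\gamma$ satisfies $\gamma\|\mathbf J\|\le\max\{1,\beta\}$. By (11), $\mathbf 0\preceq\tilde{\mathbf Z}_\gamma\preceq2\|\mathbf J\|\mathbf Z$. The identity

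$$\tilde{\mathbf Z}_\gamma-\mathbf Z_\gamma=\gamma\mathbf Z_\gamma\mathbf E\mathbf Z_\gamma+\gamma^2\mathbf Z_\gamma\mathbf E\tilde{\mathbf Z}_\gamma\mathbf E\mathbf Z_\gamma$$

then gives

$$\gamma\|(\tilde{\mathbf Z}_\gamma-\mathbf Z_\gamma)\mathbf t\|\le\gamma^2\|\mathbf J\|\,\|\mathbf Z\mathbf E\mathbf Z\mathbf J\mathbf t\|+2\gamma^3\|\mathbf J\|^3\|\mathbf Z^{1/2}\mathbf E\mathbf Z\|^2\|\mathbf t\|.\tag{19}$$

Apply (16), (18) and (19) with $\gamma=\gamma_i$ and $\mathbf t=\mathbf T^\top\mathbf p_i$. Summing over the orthogonal terms of (3), we obtain

$$\mathbb E\|\boldsymbol\Phi(\tilde{\mathbf W}-\hat{\mathbf W})\|_F^2\lesssim\frac R{s^3}\|\mathbf T\|_F^2,$$

with constants depending only on $\beta$ and $a_0$. For large $C$, the expectation is at most $\epsilon^2\|\mathbf T\|_F^2/12$. By Markov's inequality, the error is at most $\epsilon\|\mathbf T\|_F/2$ with probability at least $2/3$. Adding the rounding errors gives (5). ∎

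## 7. Proof of Proposition 3

### 7.1. Arbitrary weights

The upper bound is the first paragraph of Section 6, which does not use $a_0$.

For the lower bound, give the block edges weight $1/d$, and use one source leaf and no probes. In Section 5.1, $\mathbf A\succeq\mu\mathbf I$ now gives $f\ge\lambda/2$, and (7) becomes

$$(\mu+1)\mathbf x=f\mathbf e_o+\boldsymbol\Sigma\mathbf x'/d,\qquad(\mu+1)\mathbf x'=\boldsymbol\Sigma^\top\mathbf x/d.$$

With $b=f/(\mu+1)$, we again have $\|\mathbf x-b\mathbf e_o\|\le C_0^2\|\mathbf x\|/d$. The argument for (8) then gives $\Sigma_{ov}x'_v=\Omega(1/d)$. The fraction of incorrect readouts among the $d$ pairs $(v^+,v^-)$ is $O(\epsilon^2d)$. The decoding of Section 5.2 therefore applies with $R'=1$ and $d=\lfloor c_1\min\{M,\epsilon^{-2}\}\rfloor$. ∎

### 7.2. Deterministic recursions

*Upper bound.* If $R>\epsilon^{-2}$, use (F1). Otherwise run Algorithm 1 with $s$ the least power of two above $(R/\epsilon)^{2/3}\log^CM$, so that $s>R$. For each piece, take the first sign vector that passes the tests. Lemma 4 and (17) give $\|\mathbf Z\mathbf E\mathbf Z\|\lesssim R/s^{3/2}$. By (18), $\|\mathbf Z^{1/2}\mathbf E\mathbf Z\|^2\lesssim R/s^2$. Hence (19) proves (5).

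*Lower bound.* Proposition 1 covers $R=1$, so let $R\ge2$. For a small constant $c_2$, put

$$d=\big\lfloor c_2\min\{\epsilon^{-2},(R/\epsilon)^{2/3}\}\big\rfloor,\qquad r=\min\{\lfloor R/2\rfloor,d\}.$$

A Hamming ball of radius $d^2/4$ contains at most a fraction $e^{-d^2/8}$ of all sign matrices. By (F4) and greedy selection, there is a family of $2^{\Omega(d^2)}$ sign matrices of norm at most $C_0\sqrt d$, any two of which differ in at least $d^2/4$ entries.

On the first $M-2r$ nodes, place $\lfloor M/(8d)\rfloor$ blocks from this family. Add $rd$ isolated nodes with target $+1$ and $rd$ with target $-1$. These fit because $M\ge\epsilon^{-4}$. All other targets are zero, and unused nodes are isolated. This defines $2^{\Omega(Md)}$ inputs, and it suffices to show that their states are distinct.

Suppose that two inputs share a state and have matrices $\boldsymbol\Sigma\ne\boldsymbol\Sigma'$ in some block. Let $\bar{\boldsymbol\Sigma}$ be the symmetric $2d\times2d$ matrix with off-diagonal blocks $\boldsymbol\Sigma,\boldsymbol\Sigma^\top$ and zero diagonal blocks.

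If row $u$ of $\boldsymbol\Sigma-\boldsymbol\Sigma'$ has $n_u$ nonzero entries, its product with a uniform sign vector has expected absolute value $\Omega(\sqrt{n_u})=\Omega(n_u/\sqrt d)$, by Khintchine's inequality. Summing over the rows and choosing the best row signs gives $\boldsymbol\zeta\in\{\pm1\}^{2d}$ with

$$\boldsymbol\zeta^\top(\bar{\boldsymbol\Sigma}-\bar{\boldsymbol\Sigma}')\boldsymbol\zeta=\Omega(d^{3/2}).\tag{20}$$

Let $r$ positive and $r$ negative hubs arrive. For every row or column index $i$ of the block, join each positive hub to $i^{\zeta_i}$ and each negative hub to $i^{-\zeta_i}$. Also join each hub to its own set of $d$ isolated nodes with targets of its sign.

By symmetry, the solution of (6) takes values $\pm h$ on the hubs and $\pm x_i$ on $i^\pm$. With $\kappa=\mu+d+r$, eliminating the leaves gives

$$(\kappa\mathbf I-\bar{\boldsymbol\Sigma})\mathbf x=rh\boldsymbol\zeta,\qquad(\mu+2d)h-\boldsymbol\zeta^\top\mathbf x=\lambda d(1-h).$$

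Hence $h=\lambda d/(\mu+2d+\lambda d-r\chi)$, where the Neumann series gives

$$\chi=\boldsymbol\zeta^\top(\kappa\mathbf I-\bar{\boldsymbol\Sigma})^{-1}\boldsymbol\zeta=\frac{2d}\kappa+\frac{\boldsymbol\zeta^\top\bar{\boldsymbol\Sigma}\boldsymbol\zeta}{\kappa^2}+O(1/d).$$

The denominator of $h$ has absolute value $O(d)$. By (20), the two inputs have $|\chi-\chi'|=\Omega(d^{-1/2})$, so $|h-h'|=\Omega(r/d^{3/2})$. Their solutions differ by $|h-h'|/(\mu+1)$ at each of the $2rd=\|\mathbf t\|^2$ leaves. Therefore

$$\|\mathbf y-\mathbf y'\|=\Omega(r/d^{3/2})\|\mathbf t\|=\Omega(\epsilon/\sqrt{c_2})\|\mathbf t\|.$$

For small $c_2$, this exceeds $2\beta\mu\epsilon\|\mathbf t\|$. The recursion gives the same output on both inputs, which contradicts (6). ∎
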